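\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\w}{\bm{w}}
\newcommand{\we}{\widetilde{\bm{w}}}
\newcommand{\g}{\bm{g}}
\newcommand{\uu}{\bm{u}}
\newcommand{\z}{\bm{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\eqdef}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp Error Bounds for Graph Federated Learning\\ under Arbitrarily Correlated Privacy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In graph federated learning, several servers train one model with their own clients and exchange noisy estimates over a graph. Rizk and Sayed bounded the mean-square error (MSE) of this algorithm by $O(\mu)\sigma_s^2+O(\mu+\mu^{-1})\sigma_g^2+O(\mu^3)$, where $\mu$ is the step size. We prove a finite-time bound that allows the noise to have any dependence across servers and across time. Its constants are absolute, its step-size condition does not involve the graph, and its noise term, a weighted sum of linear responses, is the best possible function of those responses up to a constant factor. Two consequences follow. First, with standard weights, graph-homomorphic perturbations leave a worst-case error $\Theta(\kappa M\sigma_g^2)$ in dimension $M$ at condition number $\kappa$, however small $\mu$ is. Second, on regular graphs we determine the least error that zero-mean additive noise can cause under pure differential privacy with a fixed budget per participation. It is of order $\mu^2(1+\log^3(1/\mu)/P)$ for $P$ independent servers, and shared randomness replaces $P$ by $P^2$.
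\end{abstract}

\section{Introduction}
Federated learning \cite{mcmahan} fits a model to data that stays with the clients, and relies on one server to merge their updates. Graph federated learning (GFL), introduced by Rizk and Sayed \cite{gfl}, spreads this task over $P$ servers linked by a graph. The messages carry information about the data, so noise is added to them. The main theorem of \cite{gfl} bounds the MSE of the average model by
\begin{equation}\label{eq:old}
O(\mu)\sigma_s^2+O(\mu+\mu^{-1})\sigma_g^2+O(\mu^3),
\end{equation}
where $\sigma_s^2$ measures the gradient noise and $\sigma_g^2$ the privacy noise. That work also combines secure aggregation \cite{bonawitz} with graph-homomorphic perturbations \cite{vlaski}, which sum to zero over the network, and states that only $O(\mu)\sigma_g^2$ remains of the privacy term for this hybrid scheme. The later analyses \cite{pgfl,enforcing} obtain $O(1)\sigma_g^2$, with constants that depend on the spectral gap. Perturbations that cancel at each receiver \cite{enforcing} cost nothing, but they leave the models themselves unprotected.

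Subsequent work on correlated noise falls into two groups. The first treats noise that is correlated across nodes and independent over time \cite{decor,zipdl,rodio}; for gradient noise, the role of the whole spectrum of the graph is studied in \cite{vogels,takezawa}. The second treats noise that is correlated over time, mostly at a single node. Koloskova et al.\ \cite{koloskova} bound the time-averaged risk under linearly correlated noise, using one time scale and losing logarithmic factors in the convex case. Choquette-Choo et al.\ \cite{choquette} obtain closed forms for quadratic risks, and an upper bound given by a convex program for general strongly convex risks. On graphs, Bellet et al.\ \cite{bellet} account for the privacy of time-correlated noise and choose the correlation by minimizing a surrogate for the error. We know of no sharp MSE bound that covers both kinds of correlation for non-quadratic risks.

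This work gives one. Let $\kappa=\delta/\nu$ be the condition number, and let $v(h)^2$ be the MSE that the noise would cause if every loss were $\frac h2\|w\|^2$. We show that, for all admissible risks and at every iteration, the noise contributes at most a constant times
\begin{equation}\label{eq:intro}
\Big(\sum_{h\in\{\nu,2\nu,4\nu,\dots\},\ h\le\delta}\sqrt{h/\nu}\;v(h)\Big)^2 ,
\end{equation}
and that this is attained for every profile $v$ by some noise whose responses are no larger. The factor $\sqrt{h/\nu}$ reflects a bias that quadratic risks do not exhibit.

We first prove the general upper and lower bounds. We then find the order of the error of the hybrid scheme, which shows that the $O(\mu)\sigma_g^2$ statement fails under the assumptions of the main theorem of \cite{gfl}. Finally, we construct private perturbations whose cost does vanish with $\mu$, and prove a matching lower bound.

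\section{Problem Set Up}
We use the model of \cite{gfl}. Each of the $P$ servers has $K$ clients. Client $k$ of server $p$ has an empirical risk $J_{p,k}$, the average of the losses $Q_{p,k}(\cdot;x)$ over its data. The target is
\begin{equation}
w^o\eqdef\mathop{\rm argmin}_{w\in\mathbb{R}^M}\frac1P\sum_{p=1}^PJ_p(w),\qquad J_p\eqdef\frac1K\sum_{k=1}^KJ_{p,k}.
\end{equation}
In round $i$, server $p$ draws a uniform set $\mathcal{L}_{p,i}$ of $L$ clients. Each of them averages its loss gradients over a uniform mini-batch to form $\widehat{\nabla J}_{p,k,i}$. With combination matrix $A=[a_{mp}]$ and neighbourhoods $\mathcal{N}_p\ni p$, the privatized algorithm is
\begin{align}
\w_{p,k,i}&=\w_{p,i-1}-\mu\widehat{\nabla J}_{p,k,i}(\w_{p,i-1}),\label{eq:a1}\\
\bm\psi_{p,i}&=\frac1L\sum_{k\in\mathcal{L}_{p,i}}(\w_{p,k,i}+\g_{p,k,i}),\label{eq:a2}\\
\w_{p,i}&=\sum_{m\in\mathcal{N}_p}a_{mp}(\bm\psi_{m,i}+\g_{mp,i}).\label{eq:a3}
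\end{align}
Here $\g_{p,k,i}$ is added by a client, and $\g_{mp,i}$ is added by server $m$ to its message for server $p$.

For stacked vectors $x=\mathrm{col}\{x_p\}$ with blocks in $\mathbb{R}^M$, we put $\ip xy=\frac1P\sum_px_p^{\sf T}y_p$ and $|x|^2=\ip xx$. Matrices of size $P\times P$ act blockwise, and $w^o$ also denotes the stack of $P$ copies of $w^o$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Performance Analysis}
\subsection{Modeling Conditions}
The first two conditions are those of the main theorem of \cite{gfl}.

\begin{assumption}[Combination matrix]\label{as:A}
$A$ is nonnegative, symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_P>-1$. \qed
\end{assumption}

\begin{assumption}[Convexity and smoothness]\label{as:J}
Each $J_{p,k}$ is $\nu$-strongly convex. Each loss is convex and has a $\delta$-Lipschitz gradient. \qed
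\end{assumption}

The third only prevents the noise from anticipating future samples. The noise may depend on the data, on the iterates and on its own past.

\begin{assumption}[Causality]\label{as:F}
There is a filtration $\{\cF_i\}$ such that $\w_0$ is $\cF_0$-measurable, the samples and noises of round $i$ are $\cF_i$-measurable, and the samples of round $i$ are independent of $\cF_{i-1}$. The noises and $\w_0$ have finite second moments. \qed
\end{assumption}

We use two standard facts \cite[Thm.~2.1.5]{nesterov}. If $F$ is convex with $\delta$-Lipschitz gradient and $\eta=\nabla F(x')-\nabla F(x)$, then
\begin{equation}\label{eq:coco}
F(x')\ge F(x)+\ip{\nabla F(x)}{x'-x}+\frac{|\eta|^2}{2\delta},\qquad |\eta|^2\le\delta\ip{\eta}{x'-x}.
\end{equation}

\subsection{Error Recursion}
Let $G(x)=\mathrm{col}\{\nabla J_p(x_p)\}$, and let $\widehat{\bm G}_i$ be its unbiased estimate from the samples of round $i$. Steps \eqref{eq:a1}--\eqref{eq:a3} become
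\begin{equation}\label{eq:rec}
\w_i=A\big(\w_{i-1}-\mu\widehat{\bm G}_i(\w_{i-1})\big)+\g_i,
\end{equation}
where block $p$ of $\g_i$ is $\sum_ma_{mp}(\g_{mp,i}+\frac1L\sum_k\g_{m,k,i})$. We study $\we_i=w^o-\w_i$. The centroid error $\we_{c,i}=\frac1P\sum_p\we_{p,i}$ bounded in \eqref{eq:old} satisfies $\|\we_{c,i}\|\le|\we_i|$. The gradient noise at the optimum and the heterogeneity are
\begin{equation}
\bm s_i\eqdef\widehat{\bm G}_i(w^o)-G(w^o),\qquad b\eqdef|(I-A)^\dagger AG(w^o)|.
\end{equation}

The \emph{response} of a sequence $\uu$ at curvature $h$ is
\begin{equation}\label{eq:resp}
\z_0^h=0,\qquad \z_i^h=(1-\mu h)A\z_{i-1}^h+\uu_i .
\end{equation}
With $q=\lfloor\log_2\kappa\rfloor$, define
\begin{equation}
v_{\uu}(h)\eqdef\sup_i\big(\E|\z_i^h|^2\big)^{1/2},\qquad \cD(\uu)\eqdef\sum_{j=0}^q2^{j/2}v_{\uu}(2^j\nu).
\end{equation}
These quantities depend on the noise only through its second moments. For martingale differences we use a second measure. Let $\Pi_1,\dots,\Pi_P$ project onto an orthonormal eigenbasis of $A$, and set
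\begin{equation}
\cW(\bm\xi)\eqdef\frac1{\mu\nu}\sum_{m=1}^P\omega_m\sup_i\E|\Pi_m\bm\xi_i|^2,\qquad \omega_1=1,\quad\omega_m=\min\Big\{1,\frac{\mu\delta}{1-\lambda_m^2}\Big\}\ \ (m\ge2).
\end{equation}

\subsection{Generalized Convergence Results}
Three deterministic lemmas precede the main theorem. In all three, $F$ is a convex function of stacked vectors with $\delta$-Lipschitz gradient, $\nabla F(0)=0$, and $\mu\delta\le1/2$. All sequences vanish for $i\le0$. The \emph{trajectory} of an input $f$ is
\begin{equation}\label{eq:traj}
x_i=A\phi_{i-1}+f_i,\qquad\phi_i=x_i-\mu\nabla F(x_i).
\end{equation}
We fix a horizon $n$ and write $\tn f^2=\sum_{i<n}|f_i|^2$.

The first lemma is a network form of Brezis's regularity estimate for gradient flows \cite{brezis}. A two-step Lyapunov function, of the kind used for symmetric neural networks in \cite{marcus}, allows $A$ to have negative eigenvalues.

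\begin{lemma}[Two-step increments]\label{lem:inc}
Every trajectory satisfies $\sum_{i<n}|\phi_i-\phi_{i-2}|^2\le4\tn f^2$.
\end{lemma}
\begin{proof}
The function $H(x)=\frac12|x|^2-\mu(F(x)-F(0))$ is convex with $1$-Lipschitz gradient, and $\phi_i=\nabla H(x_i)$. Put $\ell_i=\ip{\phi_i}{x_i}-H(x_i)$ and $D_i=\phi_i-\phi_{i-2}$. Applying \eqref{eq:coco} to $H$ at the pairs $(x_i,0)$ and $(x_{i-2},x_i)$ gives
\[
\ell_i\ge\tfrac12|\phi_i|^2,\qquad\ell_i-\ell_{i-2}\le\ip{D_i}{x_i}-\tfrac12|D_i|^2 .
\]
Hence $V_i=\ell_i+\ell_{i-1}-\ip{\phi_i}{A\phi_{i-1}}$ is nonnegative, $V_0=0$, and by symmetry of $A$,
\[
V_i-V_{i-1}=\ell_i-\ell_{i-2}-\ip{D_i}{A\phi_{i-1}}\le\ip{D_i}{f_i}-\tfrac12|D_i|^2 .
\]
Summing over $i<n$ yields $\frac12\tn D^2\le\tn D\,\tn f$.
\end{proof}

The next lemma compares two trajectories in two ways. The first bound is the usual perturbed-iterate estimate \cite{mania,koloskova}. The second does not contain $\delta$, so it remains useful on slow time scales.

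\begin{lemma}[Comparison of trajectories]\label{lem:cmp}
Let $x,x'$ be the trajectories of $f,f'$, and let $d_i=Ad_{i-1}+f_i-f_i'$. Put $\eta_i=\nabla F(x_i)-\nabla F(x_i')$ and
\[
\cM=\mu\sum_{i<n}\ip{\eta_i}{x_i-x_i'},\qquad\beta=\tn d\,(\tn f+\tn{f'}).
\]
Then
\begin{equation}\label{eq:cmp}
|x_n-x_n'-d_n|^2+\cM\le\min\big\{2\mu\delta\tn d^2,\ 22\beta\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\tilde f=f-f'$, $\tilde\phi=\phi-\phi'$ and $W=(I-A^2)^{1/2}$. Put $e_i=x_i-x_i'-d_i$ and $y_i=e_i-\mu\eta_i=\tilde\phi_i-d_i$. Then $e_{i+1}=Ay_i$, so $|y_i|^2=|e_{i+1}|^2+|Wy_i|^2$. Expanding $|e_i-\mu\eta_i|^2$ and summing gives
\begin{equation}\label{eq:energy}
|e_n|^2+\tn{Wy}^2+2\cM=\mu^2\tn\eta^2+2X,\qquad X=\sum_{i<n}X_i,\quad X_i=\mu\ip{\eta_i}{d_i}.
\end{equation}
By \eqref{eq:coco}, $\mu^2\tn\eta^2\le\mu\delta\cM\le\cM/2$. Thus $2X\le2\sqrt{\mu\delta\cM}\,\tn d\le\cM/2+2\mu\delta\tn d^2$, and the first bound follows.

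For the second, note that $\tn{\tilde f}\le2\tn d$ and $|d_i|^2-|Ad_{i-1}|^2=\ip{\tilde f_i}{d_i+Ad_{i-1}}$. These give
\[
\tn{\tilde f}^2\le2\beta,\qquad\tn{Wd}^2\le\sum_{i<n}\big(|d_i|^2-|Ad_{i-1}|^2\big)\le2\beta .
\]
Consequently $r_i=Ad_i-d_{i-1}=A\tilde f_i-W^2d_{i-1}$ satisfies $\tn r^2\le8\beta$. From $\mu\eta_i=A\tilde\phi_{i-1}+\tilde f_i-\tilde\phi_i$ we get
\[
\mu\eta_i+\mu A\eta_{i-1}=\pi_i-W^2\tilde\phi_{i-2},\qquad\pi_i=\tilde f_i+A\tilde f_{i-1}+\tilde\phi_{i-2}-\tilde\phi_i ,
\]
and Lemma~\ref{lem:inc} gives $\tn\pi\le4(\tn f+\tn{f'})$. The inner product with $d_i$ is
\[
X_i+X_{i-1}=\ip{\pi_i}{d_i}-\ip{W(y_{i-2}+d_{i-2})}{Wd_i}-\mu\ip{\eta_{i-1}}{r_i}.
\]
Sum over $i=n-1,n-3,\dots$ and apply the Cauchy--Schwarz inequality:
\[
2X\le8\beta+\tn{Wy}^2+3\tn{Wd}^2+\mu^2\tn\eta^2+\tn r^2\le\tn{Wy}^2+\cM/2+22\beta .
\]
Substituting in \eqref{eq:energy} completes the proof.
\end{proof}

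We now remove the input one time scale after another, in the manner of nonlinear interpolation \cite{tartar}. Let $\theta_j=2^j\mu\nu$.

\begin{lemma}[Chaining over time scales]\label{lem:chain}
Let $n\le1/(\mu\nu)$. Let $x$ be the trajectory of an input $u$, and let $z^{(j)}$ be the response of $u$ at curvature $2^j\nu$. If $\rho$ is a pseudometric with $\rho(y,y')^2\le\ip{\nabla F(y)-\nabla F(y')}{y-y'}$ for all $y,y'$, then
\begin{equation}
|x_n-z_n^{(0)}|+\Big(\mu\sum_{i<n}\rho(x_i,0)^2\Big)^{1/2}\le C\sum_{j=0}^q\alpha_j,\qquad\alpha_j=\sqrt{\theta_j}\,\tn{z^{(j)}}.
\end{equation}
\end{lemma}
\begin{proof}
Put $f_i^{(j)}=\theta_jAz_{i-1}^{(j)}$. Then $\tn{f^{(j)}}\le\sqrt{\theta_j}\,\alpha_j$ and $z_i^{(j)}=Az_{i-1}^{(j)}+u_i-f_i^{(j)}$. We apply Lemma~\ref{lem:cmp} to consecutive members of the list of inputs $u,f^{(q)},\dots,f^{(0)},0$.

For $(u,f^{(q)})$ we have $d=z^{(q)}$, and $2\mu\delta\tn d^2\le4\alpha_q^2$ because $\mu\delta<2\theta_q$. For $(f^{(j+1)},f^{(j)})$ we have $d=z^{(j)}-z^{(j+1)}$, so $\beta\le\sqrt2(\alpha_j+\alpha_{j+1})^2$. For $(f^{(0)},0)$, call the sequence $d^*$. For $i\le n$ it satisfies $|d_i^*|\le\theta_0\sqrt n\,\tn{z^{(0)}}\le\alpha_0$, so $\beta\le\sqrt{n\theta_0}\,\alpha_0^2\le\alpha_0^2$.

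The differences of the trajectories add up to $x$, and the sequences $d$ add up to $z^{(0)}+d^*$. Take square roots in \eqref{eq:cmp} and add over the list, using the triangle inequality for $|\cdot|$ and for $(\mu\sum_{i<n}\rho(\cdot,\cdot)^2)^{1/2}$. Together with $|d_n^*|\le\alpha_0$, this gives the claim.
\end{proof}

\begin{theorem}[Convergence of MSE under arbitrary noise]\label{thm:main}
Let Assumptions \ref{as:A}--\ref{as:F} hold and $\mu\le1/(8\delta)$. Split the noise in any way as $\g_i=\uu_i+\bm\xi_i$, where $\bm\xi$ is a square-integrable martingale difference sequence for $\{\cF_i\}$; the choice $\bm\xi=0$ is allowed. Then for every $i$,
\begin{equation}\label{eq:main}
\E|\we_i|^2\le2(1-\mu\nu)^i\,\E|\we_0|^2+C\Big(\cD(\uu)^2+\cW(\bm\xi)+\mu^2\cW(\bm s)+\kappa\mu^2b^2\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $R^2$ denote the sum in parentheses, which we may assume finite.

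\emph{Bias.} The map $x\mapsto A(x-\mu G(x))$ is a contraction; let $w^\mu$ be its fixed point. The blocks of $G(w^o)$ sum to zero, so $d=-\mu(I-A)^\dagger AG(w^o)$ solves $(I-A)d=-\mu AG(w^o)$. Put $\eta=G(w^\mu)-G(w^o)$ and $e=w^\mu-w^o-d$. Then $e=A(e-\mu\eta)$, which implies $2\ip\eta e\le\mu|\eta|^2$. By \eqref{eq:coco}, the number $\gamma=\ip\eta{w^\mu-w^o}$ satisfies $\gamma\le\mu\delta\gamma/2+\sqrt{\delta\gamma}\,|d|$. Hence
\begin{equation}\label{eq:bias}
\nu|w^\mu-w^o|^2\le\gamma\le2\delta\mu^2b^2 .
\end{equation}

\emph{Martingale terms.} For fixed $x,x'$ put $\rho(x,x')^2=\delta^{-1}\E|\widehat{\bm G}_i(x)-\widehat{\bm G}_i(x')|^2$. This defines a pseudometric. Applying \eqref{eq:coco} to each sample gives $\rho(x,x')^2\le\ip{G(x)-G(x')}{x-x'}$. Write $\widehat{\bm G}_i(\w_{i-1})=G(\w_{i-1})+\bm s_i+\bm s_i'$. Given $\cF_{i-1}$, the vector $\bm s_i'$ has mean zero and second moment at most $\delta\rho(\w_{i-1},w^o)^2$.

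The sequence $\bm\zeta_i=\bm\xi_i-\mu A\bm s_i$ is a martingale difference with $\cW(\bm\zeta)\le2R^2$. Let $\Pi$ be the sum of the $\Pi_m$ with $\omega_m=1$. Then $\E|\Pi\bm\zeta_i|^2\le\mu\nu\cW(\bm\zeta)$. By orthogonality of martingale differences, every response of $(I-\Pi)\bm\zeta$ has second moment at most
\[
\sum_{m:\,\omega_m<1}\frac{\sup_i\E|\Pi_m\bm\zeta_i|^2}{1-\lambda_m^2}\le\frac{\cW(\bm\zeta)}\kappa .
\]
Since $\sum_{j\le q}2^{j/2}\le4\sqrt\kappa$, the sequence $\uu'=\uu+(I-\Pi)\bm\zeta$ has $\cD(\uu')\le CR$.

\emph{One window.} Fix $i_0\ge0$ and $n\le1/(\mu\nu)$. Define the $\cF_{i_0+t}$-measurable vectors
\[
\bar\w_0=w^\mu,\qquad\bar\w_t=A\big(\bar\w_{t-1}-\mu G(\bar\w_{t-1})\big)+\uu'_{i_0+t}.
\]
Then $\bar\w_t-w^\mu$ is a trajectory \eqref{eq:traj} with $\nabla F(x)=G(w^\mu+x)-G(w^\mu)$. If $\z^h$ is a response of $\uu'$, the corresponding response of the shifted input is $\z^h_{i_0+t}-((1-\mu h)A)^t\z^h_{i_0}$. Its root mean square is at most $2v_{\uu'}(h)$, so $(\E\alpha_j^2)^{1/2}\le2\cdot2^{j/2}v_{\uu'}(2^j\nu)$. Applying Lemma~\ref{lem:chain} to each realization, and then Minkowski's inequality, gives
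\begin{equation}\label{eq:window}
\E|\bar\w_n-w^\mu|^2+\mu\sum_{t<n}\E\rho(\bar\w_t,w^\mu)^2\le CR^2 .
\end{equation}
Put $\bm e_t=\w_{i_0+t}-\bar\w_t$ and $\bm\eta_t=G(\w_{i_0+t})-G(\bar\w_t)$. Then
\[
\bm e_{t+1}=A(\bm e_t-\mu\bm\eta_t)+\Pi\bm\zeta_{i_0+t+1}-\mu A\bm s'_{i_0+t+1},
\]
and the last two terms have conditional mean zero. Moreover, $\rho(\w_{i_0+t},w^o)^2\le3\big(\ip{\bm\eta_t}{\bm e_t}+\rho(\bar\w_t,w^\mu)^2+\gamma\big)$. Therefore
\begin{align*}
\E|\bm e_{t+1}|^2&\le\E|\bm e_t|^2-(2-7\mu\delta)\mu\,\E\ip{\bm\eta_t}{\bm e_t}+2\mu\nu\cW(\bm\zeta)+6\mu^2\delta\big(\E\rho(\bar\w_t,w^\mu)^2+\gamma\big)\\
&\le(1-\mu\nu)\E|\bm e_t|^2+4\mu\nu R^2+\mu\,\E\rho(\bar\w_t,w^\mu)^2+\mu\gamma .
\end{align*}
Iterate over $t<n$ and use \eqref{eq:bias} and \eqref{eq:window}. For $E_i=(\E|\w_i-w^\mu|^2)^{1/2}$ this yields
\[
E_{i_0+n}\le(1-\mu\nu)^{n/2}E_{i_0}+CR .
\]

\emph{All windows.} Cover the first $i$ rounds by one short window followed by windows of length $\lfloor1/(\mu\nu)\rfloor$. Each full window has $(1-\mu\nu)^{n/2}\le e^{-7/16}$, so $E_i\le(1-\mu\nu)^{i/2}E_0+CR$. Replace $w^\mu$ by $w^o$ using \eqref{eq:bias}, and square.
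\end{proof}

For zero-mean noise that is independent over time, take $\uu=0$. Since $\omega_m\le1$, and since $\E|\bm s_i|^2$ and $(1-\lambda_2)^2b^2$ are at most the constant $\sigma_s^2$ of \cite{gfl}, we recover \eqref{eq:old}. The weights $\omega_m$ refine it mode by mode, much as in \cite{vogels,takezawa}. The main new term is $\cD(\uu)^2$, which needs no independence. For example, noise that is merely uncorrelated over time, with $\E|\g_i|^2\le\sigma^2$, has $v_{\g}(h)^2\le\sigma^2/(\mu h)$ and costs at most $C(q+1)^2\sigma^2/(\mu\nu)$.

We turn to lower bounds. Call a noise \emph{oblivious} if it is generated independently of the losses, the data and the sampling. Its \emph{noise floor} is
\begin{equation}
\cE(\g)\eqdef\sup_J\ \limsup_{i\to\infty}\E\|\we_{c,i}\|^2 ,
\end{equation}
where $J$ ranges over $\nu$-strongly convex functions with $\delta$-Lipschitz gradient, every loss equals $J$, and $\w_0=w^o$. In these problems $\bm s=0$ and $b=0$, so all of the error is due to $\g$, and $\cE(\g)\le C\cD(\g)^2$. We also need a first-moment version of $v_{\g}$:
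\begin{equation}
\underline v_{\g}(h)\eqdef\limsup_{T\to\infty}\frac1{TP\sqrt M}\sum_{i<T}\E\|\z_i^h\|_1\ \le\ v_{\g}(h),
\end{equation}
where $\|\cdot\|_1$ sums the absolute values of all $PM$ entries.

\begin{theorem}[Sharpness of the noise term]\label{thm:low}
Let Assumption~\ref{as:A} hold, $M\ge2$, $\kappa\ge2$ and $\mu\le1/(8\delta)$.

(a) Every zero-mean oblivious noise satisfies
\begin{equation}
\cE(\g)\ge\frac1{400}\sup_{\nu\le h\le\delta}\frac h\nu\,\underline v_{\g}(h)^2 .
\end{equation}

(b) For every $\uu$ with $\cD(\uu)<\infty$, there is a zero-mean oblivious $\g$ with $v_{\g}(2^j\nu)\le v_{\uu}(2^j\nu)$ for $j=0,\dots,q$ and $\cE(\g)\ge c\,\cD(\uu)^2$. If $M\ge9/(\mu\nu)$, then $\g$ can be taken Gaussian.
\end{theorem}
\begin{proof}
(a) By the long-run average of a sequence we mean the upper limit of its time averages. Fix $h$. Averaging over subsets shows that there are $\lfloor M/2\rfloor$ coordinates on which the mean absolute entry of $\z^h$ has long-run average at least $\underline v_{\g}(h)/\sqrt M$. Pair each such coordinate $y$ with its own coordinate $x$ outside this set. With $\vartheta=\sqrt{\nu/h}$, let
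\begin{equation}\label{eq:hard}
J(w)=\frac\nu2\|w\|^2+\frac h8\sum_{\text{pairs}}\big[(y-\vartheta x)_+^2+(-y-\vartheta x)_+^2\big].
\end{equation}
This function is $\nu$-strongly convex, its minimizer is $0$, and its gradient is Lipschitz with constant $\nu+h/2\le\delta$. For $\varphi=(y-\vartheta x)_++(-y-\vartheta x)_+$ we have
\[
\partial_xJ=\nu x-\frac{h\vartheta}4\varphi,\qquad|hy-\partial_yJ|\le h\Big(|y|+\frac\varphi4\Big),\qquad|y|\le\varphi+\vartheta x .
\]
Let a bar denote the expectation along the algorithm, averaged over servers and pairs. The noise has mean zero and $A$ is doubly stochastic, so
\[
\bar x_{i+1}=(1-\mu\nu)\bar x_i+\frac{\mu h\vartheta}4\bar\varphi_i .
\]
Thus $\bar x_i\ge0$, and we may assume that $x^*=\limsup_i\bar x_i$ is finite. Summing the recursion shows that $\bar\varphi$ has long-run average at most $4\vartheta x^*$. Hence that of $\overline{|y|}$ is at most $5\vartheta x^*$. On the $y$-coordinates,
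\[
\bm y_{i+1}-\z^h_{i+1}=(1-\mu h)A(\bm y_i-\z^h_i)+\mu A\big(h\bm y_i-\partial_yJ(\w_i)\big).
\]
Since $A$ does not increase the $\ell_1$ norm, $\overline{|y-z^h|}$ has long-run average at most $6\vartheta x^*$. It follows that $\underline v_{\g}(h)/\sqrt M\le11\vartheta x^*$. Finally, $\E\|\we_{c,i}\|^2\ge\|\E\we_{c,i}\|^2\ge\frac M3\bar x_i^2$, and $3\cdot11^2<400$.

(b) We first select a sparse set of scales. Put $\alpha_j=2^{j/2}v_{\uu}(2^j\nu)$. For $h<h'$, the difference $\z^h-\z^{h'}$ is the response of $\mu(h'-h)A\z^h_{i-1}$ at curvature $h'$. It is also the response of $\mu(h'-h)A\z^{h'}_{i-1}$ at curvature $h$. Hence $v_{\uu}(h')\le2v_{\uu}(h)$ and $v_{\uu}(h)\le(h'/h)v_{\uu}(h')$, which give $\alpha_j\le2^{1+|j-l|/2}\alpha_l$ for all $j,l$.

Let $\mathcal S$ be the set of $j$ such that $\alpha_l\le2^{|j-l|/4}\alpha_j$ for all $l$. We claim that
\begin{equation}\label{eq:peaks}
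\cD(\uu)\le C\sum_{j\in\mathcal S}\alpha_j,\qquad\sum_{j\in\mathcal S}2^{-|j-l|/2}\alpha_j\le C\alpha_l\quad\text{for all }l.
\end{equation}
For each $l$, a maximizer $j$ of $2^{-|j-l|/4}\alpha_j$ belongs to $\mathcal S$ by the triangle inequality, and it satisfies $\alpha_l\le2^{-|j-l|/4}\alpha_j$. Summing over $l$ proves the first claim. For the second, let $j_0$ be the element of $\mathcal S$ nearest to $l$ on one side. Every $j\in\mathcal S$ on that side has $2^{-|j-l|/2}\alpha_j\le2^{1-|j-j_0|/4}\alpha_l$, and these bounds are summable.

Next we align one pulse per selected scale. Let $n_j=\lceil2/\theta_j\rceil\le3/\theta_j$ and
\[
\Psi_j(t)=-\big(1-\mathrm{dist}(t,3n_0\mathbb Z)/n_j\big)_+ .
\]
Let $\bm\tau$ be uniform modulo $3n_0$. Every server receives, in the first coordinate only, the zero-mean noise
\[
\g_i=c_0\sum_{j\in\mathcal S}\alpha_j\big(\Psi_j(i+\bm\tau)-\Psi_j(i-1+\bm\tau)\big).
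\]
The root mean square of $\Psi_j(i+\bm\tau)$ is at most $2^{-j/2}$, and that of its increment is at most $2^{-j/2}\theta_j$. The response of the increment at curvature $2^l\nu$ thus has root mean square at most $2^{-j/2}\theta_j/\theta_l$, and summation by parts also bounds it by $2\cdot2^{-j/2}$. The smaller bound is at most $2\cdot2^{-l/2}2^{-|j-l|/2}$. By \eqref{eq:peaks}, a small absolute constant $c_0$ ensures $v_{\g}(2^l\nu)\le v_{\uu}(2^l\nu)$ for all $l$.

Take $J(w)=\frac\nu2\|w\|^2+\frac{\delta-\nu}2(-w_1)_+^2$. All servers hold the same model, whose first coordinate obeys
\[
\bm x_i=\max\{(1-\mu\nu)\bm x_{i-1},\,(1-\mu\delta)\bm x_{i-1}\}+\g_i .
\]
Put $\Sigma=c_0\sum_{j\in\mathcal S}\alpha_j$. Since $1/n_j\le\mu\delta/2$, we have $\g_i\ge-\mu\delta\Sigma/2$, and so $\bm x_i\ge-\Sigma/2$ for all $i$. Suppose that $i_0+\bm\tau\in3n_0\mathbb Z$ and $n_0\le t\le2n_0$. The inputs in $(i_0,i_0+t]$ are then nonnegative with sum $\Sigma$, whence
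\[
\bm x_{i_0+t}\ge(1-\mu\nu)^t(\bm x_{i_0}+\Sigma)\ge c\Sigma .
\]
Each $i\ge2n_0$ is of this form with probability at least $1/3$. By \eqref{eq:peaks}, $\cE(\g)\ge c\,\cD(\uu)^2$.

If $M\ge9/(\mu\nu)\ge3n_0$, give each of the $3n_0$ values of $\bm\tau$ its own coordinate and its own one-sided term in $J$. Multiply the whole input by one standard normal variable divided by $\sqrt{3n_0}$. This leaves $v_{\g}$ unchanged. The recursion is positively homogeneous, so the error bound holds on the event that the normal variable exceeds $1$.
\end{proof}

By Theorem~\ref{thm:main} and part (b), the largest noise floor compatible with a given profile $v$ has the order \eqref{eq:intro}, on every graph. In particular, the sum over scales cannot be replaced by its largest term, even for Gaussian noise.

Part (a) concerns each scheme individually. It matches Theorem~\ref{thm:main} whenever $\underline v$ is comparable to $v$ and the sum is comparable to its largest term. In \eqref{eq:hard}, fluctuations across a narrow valley push the model along it. A related drift of anticorrelated noise toward flat regions was described in \cite{orvieto}.

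\subsection{Performance of the hybrid scheme}
In the hybrid scheme of \cite{gfl}, the client masks cancel at each server. Server $m$ draws $\bm n_{m,i}$ with independent Laplace entries of variance $\sigma_g^2$. It sets $\g_{mp,i}=\bm n_{m,i}$ for $p\ne m$, and $\g_{mm,i}=-\frac{1-a_{mm}}{a_{mm}}\bm n_{m,i}$. In \eqref{eq:rec}, this means $\g_i=(A-I)\bm n_i$.

\begin{corollary}[Noise floor of the hybrid scheme]\label{cor:hyb}
Under the conditions of Theorem~\ref{thm:low},
\begin{equation}
\frac{\kappa M\sigma_g^2}{800}\Big(1-\frac{\mathrm{tr}A}P\Big)^2\le\cE(\g)\le C\cW(\g)\le\frac{C\kappa M\sigma_g^2}P\sum_{m=2}^P\frac{1-\lambda_m}{1+\lambda_m}.
\end{equation}
If $1/2\le a_{pp}\le3/4$ for all $p$, both sides are $\Theta(\kappa M\sigma_g^2)$.
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:main} with $\uu=0$ and $\E|\Pi_m\g_i|^2=(1-\lambda_m)^2M\sigma_g^2/P$. For $i\ge1$, block $p$ of $\z_i^\delta$ is $-(1-a_{pp})\bm n_{p,i}$ plus an independent zero-mean vector. By Jensen's inequality, each of its entries has mean absolute value at least $(1-a_{pp})\sigma_g/\sqrt2$. Theorem~\ref{thm:low}(a) with $h=\delta$ gives the lower bound. Lastly, $a_{pp}\ge1/2$ for all $p$ implies $\lambda_m\ge0$.
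\end{proof}

Here the loss \eqref{eq:hard} can be chosen independently of $\mu$, so no bound $O(\mu)\sigma_g^2$ holds under Assumptions \ref{as:A} and \ref{as:J}. The order $O(1)\sigma_g^2$ of \cite{pgfl,enforcing} is correct, but it needs no factor $1/(1-\lambda_2)$. With a common quadratic loss, the same noise would leave the centroid unaffected.

\section{Privacy Analysis}
We now look for the private additive scheme with the smallest noise floor. As in \cite{gfl}, the client masks cancel at the servers. The observer knows $\w_0$ and sees the \emph{transcript} of all $\bm\psi_{p,i}+\g_{pm,i}$, including $m=p$. Equivalently, it sees the messages between servers and the models that the servers send to their clients. This observer is stronger than that of \cite{gfl}, which sees only the former.

Throughout the section, Assumption~\ref{as:A} holds, $P\ge2$, $\mu\le1/(8\delta)$ and $a_{pp}\ge1/2$. The last condition can be met by using $(I+A)/2$ in place of $A$.

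\begin{assumption}[Bounded sensitivity]\label{as:B}
For all $w$ and all admissible data $x,x'$, we have $\|\nabla Q_{p,k}(w;x)-\nabla Q_{p,k}(w;x')\|_1\le2B$. \qed
\end{assumption}

Given the current model, one client can therefore move $\bm\psi_{p,i}$ by at most $\Delta\eqdef2\mu B/L$ in $\ell_1$ norm.

\begin{definition}[$\epsilon$-Differential privacy per participation]\label{def:dp}
An oblivious scheme is $\epsilon$-private per participation if the following holds for all losses satisfying Assumptions \ref{as:J} and \ref{as:B}, and for every outcome of the sampling. Replacing the data that one client uses in one round changes the probability of any event concerning the infinite transcript by a factor of at most $e^\epsilon$. \qed
\end{definition}

By group privacy, the entire data set of a client that has been sampled $r$ times is then protected at level $r\epsilon$. The guarantee in \cite{gfl} grows quadratically with the number of rounds.

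Our scheme cancels noise over time. It is the tree mechanism \cite{dwork,chan,kairouz}, cut at the depth suggested by Theorem~\ref{thm:main}, with a budget per level set by the return probabilities of $A$. Define
\begin{equation}
\Lambda=\Big\lfloor\log_2\frac1{\mu\delta}\Big\rfloor,\qquad r_\ell=\frac1{2^\ell P}\sum_{t=0}^{2^\ell-1}\mathrm{tr}A^t,\qquad\Gamma=\Big(\sum_{\ell=0}^\Lambda(r_\ell-1/P)^{1/3}\Big)^3 .
\end{equation}
Let $\bm\tau$ be a public offset, uniform on $\{0,\dots,2^\Lambda-1\}$. A \emph{stream} with budgets $\epsilon_0,\dots,\epsilon_\Lambda$ is built from independent vectors, where those of level $\ell$ have independent Laplace entries of scale $\Delta/\epsilon_\ell$. For $\ell<\Lambda$, a fresh level-$\ell$ vector is added at each time $i\ge1$ with $i+\bm\tau\equiv2^\ell\pmod{2^{\ell+1}}$, and is subtracted $2^\ell$ rounds later. A level-$\Lambda$ vector is added whenever $2^\Lambda$ divides $i+\bm\tau$, and is never subtracted.

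Server $p$ uses the same noise $\g_{pm,i}=\bm e_{p,i}$ for all $m\in\mathcal N_p$, so that $\g_i=A\bm e_i$. There are two versions.
\begin{itemize}
\item \emph{Independent} ($\iota=1$). Each server runs its own stream $\bm e_p$, with $\epsilon_\ell\propto r_\ell^{1/3}$ and total budget $\epsilon$.
\item \emph{Shared} ($\iota=2$). The servers have common secret randomness and use $\bm e=(I-\Pi_1)\bm e'+\frac1P\mathbf 1\otimes\bm e''$. Here $\bm e'$ consists of $P$ streams with $\epsilon_\ell\propto(r_\ell-1/P)^{1/3}$, and $\bm e''$ is one stream with equal budgets. Each stream has total budget $\epsilon/2$.
\end{itemize}

\begin{theorem}[Privacy and performance of the multiscale scheme]\label{thm:priv}
Both versions are $\epsilon$-private per participation. Their noise has a splitting as in Theorem~\ref{thm:main} with
\begin{equation}\label{eq:privup}
\cD(\uu)^2+\cW(\bm\xi)\le C\,\frac{\kappa M\Delta^2}{\epsilon^2}\Big(\Gamma+\frac{\Lambda^3}{P^\iota}\Big).
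\end{equation}
Moreover, $\Gamma\le C\log^3\frac2{1-\lambda_2}$ always, and $\Gamma\le C$ if $A$ is the lazy simple random walk on a connected regular graph.
\end{theorem}
\begin{proof}
\emph{Privacy.} Consider the independent version, and fix $\bm\tau$ and the sampling. For a level-$\ell$ vector $\bm n$ added by server $p$ at time $i$, form the record
\[
\bm n+\sum_{\max\{0,\,i-2^\ell\}<t\le i}(\bm\psi_{p,t}-\w_{p,t-1}).
\]
By the binary expansion of $i+\bm\tau$, the time intervals of the vectors added and not yet subtracted at time $i$ partition $\{1,\dots,i\}$. So $\sum_{t\le i}(\bm\psi_{p,t}+\bm e_{p,t}-\w_{p,t-1})$ is a sum of records. By induction, the messages and models up to time $i$ are a data-independent function of the records formed by then.

The joint density of finitely many initial records is a product of Laplace densities, whose centres depend on the data and on earlier records. For fixed values of the records, changing one participation moves at most one centre per level, by at most $\Delta$ in $\ell_1$ norm. The density ratio is thus at most $\exp(\sum_\ell\epsilon_\ell)=e^\epsilon$. The monotone class theorem extends the inequality to the infinite transcript.

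For the shared version, form the records of $\bm e'$ as above, and those of $\bm e''$ from the updates summed over all servers. Together they determine the transcript, and each family costs $\epsilon/2$.

\emph{Performance.} In the independent version, let $\bm\xi$ be the level-$\Lambda$ part of $\g$ and $\uu$ the rest, with $\bm\tau$ included in $\cF_0$. Put $\sigma_\ell^2=2\Delta^2/\epsilon_\ell^2$ and $\varrho=(1-\mu h)\lambda_m\in[0,1)$. A unit input to mode $m$, subtracted after $N=2^\ell$ rounds, has a response of total energy
\[
\frac{1-\varrho^{2N}}{1-\varrho^2}+\frac{(1-\varrho^N)^2}{1-\varrho^2}=\frac{2(1-\varrho^N)}{1-\varrho^2}\le2\sum_{t<N}\lambda_m^t .
\]
A level-$\ell$ vector is added at a given time with probability $2^{-\ell-1}$, and distinct vectors are independent. Hence $v_{\uu}(h)^2\le M\sum_{\ell<\Lambda}\sigma_\ell^2r_\ell$ for all $h\in[\nu,\delta]$.

For the top level, $\E|\Pi_m\bm\xi_i|^2\le2^{-\Lambda}M\sigma_\Lambda^2/P\le2\mu\delta M\sigma_\Lambda^2/P$. With $x=2^\Lambda(1-\lambda_m)$,
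\[
\omega_m\le\min\{1,1/x\}\le2(1-e^{-x})/x\le2^{1-\Lambda}\sum_{t<2^\Lambda}\lambda_m^t ,
\]
where $x=0$ is read as a limit. Thus $\cW(\bm\xi)\le4\kappa M\sigma_\Lambda^2r_\Lambda$, and
\[
\cD(\uu)^2+\cW(\bm\xi)\le C\kappa M\Delta^2\sum_{\ell=0}^\Lambda\frac{r_\ell}{\epsilon_\ell^2}=C\frac{\kappa M\Delta^2}{\epsilon^2}\Big(\sum_{\ell=0}^\Lambda r_\ell^{1/3}\Big)^3 .
\]
Now \eqref{eq:privup} follows from $r_\ell^{1/3}\le(r_\ell-1/P)^{1/3}+P^{-1/3}$. In the shared version the same computation applies, with $r_\ell$ replaced by $r_\ell-1/P$ for $\bm e'$ and by $1/P^2$ for $\bm e''$.

The first bound on $\Gamma$ follows from $r_\ell-1/P\le\min\{1,2^{-\ell}/(1-\lambda_2)\}$. The lazy simple random walk on a connected regular graph satisfies $(A^t)_{pp}-1/P\le C/\sqrt{t+1}$ \cite{lyons}. Then $r_\ell-1/P\le C2^{-\ell/2}$, which gives the second.
\end{proof}

A lower bound of order $\log^3n$ on the mean squared error of purely private counting over $n$ rounds is due to Harrison and Leeman \cite{harrison}; see \cite{bairaktari} for the maximum error. Theorem~\ref{thm:low}(a) requires a first moment, so we prove such a version for additive noise. We use Burkholder's inequality \cite{burkholder}: a finite martingale with last term $Y$ and square function $S$ satisfies $t\,\mathbb P(S>t)\le3\E|Y|$ for all $t>0$.

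\begin{lemma}[Noise that hides a step]\label{lem:step}
Let $n=64^k$ for an integer $k\ge0$, and let $\chi>0$ and $0<\epsilon\le1$. Suppose that, for every $s\in\{0,\dots,n-1\}$, the laws of $\bm Z=(\bm Z_t)_{t=0}^{n-1}$ and $\bm Z+\chi1_{\ge s}$ agree within a factor $e^\epsilon$. Then
\[
\frac1n\sum_{t<n}\E|\bm Z_t|\ge c(1+k)^{3/2}\chi/\epsilon .
\]
\end{lemma}
\begin{proof}
For an integer $N$, a step of height $N\chi$ changes probabilities by a factor of at most $e^{N\epsilon}$. Take $N=\lfloor1/\epsilon\rfloor$. The interval $(-N\chi/2,N\chi/2)$ is disjoint from its translate by $N\chi$, so it contains $\bm Z_t$ with probability at most $e/(1+e)<3/4$. Hence $\E|\bm Z_t|\ge\chi/(16\epsilon)$, which settles $k<4$.

For $k\ge4$, let $N=\lfloor k/(2\epsilon)\rfloor$ and $H=N\chi$. Let $\bm s$ be uniform on $\{0,\dots,n-1\}$ and independent of $\bm Z$. For $l<k$, let $I_l$ be the $64$-adic interval of length $64^{k-l}$ containing $\bm s$. Let $d_I(y)$ be half the difference between the means of $y$ on the right and left halves of $I$. If $\bm s$ has relative position $\alpha\in[0,1)$ in $I$, then $d_I(1_{\ge\bm s})=\min\{\alpha,1-\alpha\}$.

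Say that $y$ \emph{matches} at level $l$ if $|d_{I_l}(y-H1_{\ge\bm s})|\le H/128$. Given $y$ and $I_l$, a match confines $\alpha$ to two intervals of length $1/64$, and so confines $\bm s$ to at most $4$ of the $64$ children of $I_l$. A fixed $y$ therefore matches at $k/2$ or more levels with probability at most $2^k16^{-k/2}=2^{-k}$. The same bound holds for $y=\bm Z$. Conditioning on $\bm s$ shows that, for $y=\bm Z+H1_{\ge\bm s}$, the probability is at most $e^{k/2}2^{-k}\le1/2$.

Thus, with probability at least $1/2$, more than $k/2$ levels have $|d_{I_l}(\bm Z)|>H/128$. Given $\bm Z$, these are absolute values of increments of the dyadic martingale with last term $\bm Z_{\bm s}$. Burkholder's inequality gives $\E|\bm Z_{\bm s}|\ge cH\sqrt k$, and $H\ge k\chi/(4\epsilon)$.
\end{proof}

\begin{theorem}[Optimality among additive schemes]\label{thm:opt}
Let $M\ge2$, $\kappa\ge2$ and $\epsilon\le1$. Every zero-mean oblivious scheme that is $\epsilon$-private per participation satisfies
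\begin{equation}\label{eq:privlow}
\cE(\g)\ge c\,\frac{\kappa M\Delta^2}{\epsilon^2}\Big(1+\frac{\Lambda^3}{P^\iota}\Big)
\end{equation}
with $\iota=2$. If the noises of different servers are independent, then \eqref{eq:privlow} holds with $\iota=1$. The same is true when zero mean, privacy and independence hold conditionally on public randomness.
\end{theorem}
\begin{proof}
Condition on the public randomness, if any; the first-moment bounds below can be averaged over it. Take the loss $\frac\nu2\|w\|^2+x^{\sf T}w$ with $\|x\|_1\le B$, and let all data be zero. For these data the transcript and the noise array determine each other. Changing one participation at server $p$ in round $s$ to $x$ has the same effect on the transcript as adding $-\mu x/L$ to every $\g_{pm,s}$, $m\in\mathcal N_p$. So the law of the noise changes by a factor of at most $e^\epsilon$ under such a shift, of size at most $\Delta/2$, in any one coordinate.

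Fix a coordinate. A shift of size $\Delta/2$ in round $i$ moves $\z^\delta_{p,i}$ by $a_{pp}\Delta/2\ge\Delta/4$. Lemma~\ref{lem:step} with $k=0$ gives $\E|\z^\delta_{p,i}|\ge c\Delta/\epsilon$.

Next put
\[
\bm y_{p,i}=\sum_{s\le i}(1-\mu\delta)^{i-s}\sum_ma_{pm}\g_{pm,s},\qquad\bm Y_i=\sum_p\bm y_{p,i}=\sum_p\z^\delta_{p,i}.
\]
Let $k=\lfloor\Lambda/6\rfloor$, so that $n=64^k\le1/(\mu\delta)$, and fix $i_0\ge1$. A shift of size $(1-\mu\delta)^s\Delta/2$ in round $i_0+s$ adds $\frac\Delta21_{\ge s}$ to the vector $\bm Z_t=(1-\mu\delta)^{-t}\bm y_{p,i_0+t}$, and likewise with $\bm Y$ in place of $\bm y_p$. We have $(1-\mu\delta)^{-t}\le4$ for $t<n$. By Lemma~\ref{lem:step}, both $\E|\bm y_{p,i}|$ and $\E|\bm Y_i|$ have average at least $c\Lambda^{3/2}\Delta/\epsilon$ over any $n$ consecutive rounds.

For independent servers, the Marcinkiewicz--Zygmund and Cauchy--Schwarz inequalities give
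\[
\E|\bm Y_i|\ge c\,\E\Big(\sum_p\bm y_{p,i}^2\Big)^{1/2}\ge\frac c{\sqrt P}\sum_p\E|\bm y_{p,i}|,
\]
which improves the bound on $\bm Y$ by a factor of order $\sqrt P$. Since $\sum_p|\z^\delta_{p,i}|\ge|\bm Y_i|$, in both cases
\[
\underline v_{\g}(\delta)\ge c\sqrt M\,\frac\Delta\epsilon\Big(1+\frac{\Lambda^{3/2}}{P^{\iota/2}}\Big).
\]
Theorem~\ref{thm:low}(a) completes the proof.
\end{proof}

Theorems \ref{thm:priv} and \ref{thm:opt} agree up to an absolute constant for the lazy walk on every connected regular graph, from the ring to the complete graph. On any other fixed graph they agree once $\mu$ is small enough that $\Lambda^3\ge P^\iota\Gamma$.

Since $\Delta=2\mu B/L$, the optimal cost of a fixed budget per participation is of order $\mu^2\log^3(1/\mu)$. This is negligible beside the $O(\mu)$ gradient-noise term. Laplace noise that is independent over time needs variance $2\Delta^2/\epsilon^2$ for the same guarantee, and costs order $\mu$. The term $1$ in \eqref{eq:privlow} shows the limit of cancellation across servers: when the models are observed, a cost of order $\kappa M\Delta^2/\epsilon^2$ remains for every $P$.

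\section{Conclusion}
We bounded the MSE of privatized GFL for noise with arbitrary dependence, and showed that the bound is optimal for every profile of linear responses. This settled the order of the error of graph-homomorphic perturbations and identified optimal private perturbations, with and without shared randomness.

Some limits remain. For one fixed scheme, the upper and lower bounds can differ by a factor of order $\log^2\kappa$ and by the squared ratio of $v$ to $\underline v$. On irregular graphs at moderate step sizes, a factor $\Gamma$ can separate \eqref{eq:privup} from \eqref{eq:privlow}. The lower bounds concern the recursion \eqref{eq:a1}--\eqref{eq:a3} at a given step size, and do not apply to other algorithms.

\end{document}
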